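# Between UCQs and PEQs: A Dichotomy for Entailment of Conjunctive Queries with Connected Disjunctive Atoms

Claude

*Autonomous unpublished manuscript*

**Abstract.** For the description logics between $\mathcal{ALC}$ and $\mathcal{ALCH}b_{\mathsf{reg}}\mathcal{Q}$, entailment is ExpTime-complete for unions of conjunctive queries (UCQs) and 2ExpTime-complete for positive existential queries (PEQs). We determine which connected disjunctions can be added to UCQs, as new kinds of atoms, before this jump occurs. Fix finitely many atom types defined by unions of connected conjunctive queries, and a logic between $\mathcal{ALC}^\cap$ and $\mathcal{ALCH}b_{\mathsf{reg}}\mathcal{Q}$, with numbers in unary. Finite and unrestricted entailment are ExpTime-complete if every atom type satisfies a decidable subtree-exchange condition, and 2ExpTime-complete otherwise. For instance, $\mathrm A(x)\lor\mathrm B(y)$ is harmless when $x$ and $y$ are siblings, and costs an exponential when they are uncle and nephew. Unless ExpTime = NExpTime, the upper bound does not extend to all locally-forward logics with ExpTime satisfiability.

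## 1 Preliminaries

Our terminology follows [Bed21].

**Logics.** The logic $\mathcal{ALC}^\cap$ is $\mathcal{ALC}$ with restrictions $\exists(r_1\cap\dots\cap r_n).\mathrm C$. The logic $\mathcal{ALCH}b_{\mathsf{reg}}\mathcal Q$ also has role inclusions, safe Boolean combinations of role names, qualified number restrictions on such combinations, and regular role expressions in existential and universal restrictions. *Numbers are written in unary.* Knowledge bases (KBs) may contain positive and negative role assertions. In both logics, the truth of a concept at an element depends only on what is reachable from it along role edges.

**Forests.** A *forest* is an interpretation whose domain is divided into rooted trees, so that every role edge either leads from a node to one of its children or joins two roots. A parent and a child need not be joined by any role. A *tree* is a forest with a single root and no loop at it. We write $|d|$ for the depth of $d$. We write $c\prec d$, and say that $d$ is *below* $c$, if $c$ is a proper ancestor of $d$. In a *forest model* of a KB the roots are exactly the named elements.

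**Queries.** A *view* of arity $k\ge1$ is a finite disjunction $\varphi(x_1,\dots,x_k)$ of formulae $\exists\bar y\,\psi$. Each $\psi$ is a conjunction of atoms $\mathrm A(z)$, $r(z,z')$ and $z=z'$ that contains all the $x_i$, and whose variables are connected by its binary atoms. Thus *connectedness is part of the definition*.

We write $\varphi^{\mathcal I}$ for the set of *answers* to $\varphi$ in $\mathcal I$. Answers are preserved by homomorphisms. A *support* of an answer is the image of an assignment that witnesses it for some disjunct. Throughout, $\rho\ge2$ is a constant bounding the number of variables in the disjuncts of the views at hand. Every support is connected by role edges and has at most $\rho$ elements.

An *instance* of a view is obtained by substituting concept names for its concept names and role names for its role names. For a finite set $\Gamma$ of views, a *$\Gamma$-CQ* is a conjunction of ordinary atoms and of atoms $\varphi(v_1,\dots,v_k)$, where $\varphi$ is an instance of a view in $\Gamma$. A *$\Gamma$-UCQ* is a disjunction of $\Gamma$-CQs. Variables are existentially quantified unless displayed as free. We write $t^h(x,y)$ for a path of $h$ atoms with role $t$. For $h=0$ it identifies $x$ with $y$.

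**Decision problems.** We fix $\Gamma$ and ask whether an input KB (finitely) entails an input $\Gamma$-UCQ. For $\Gamma=\emptyset$ the answer is known. Lutz's spoiler technique gives ExpTime for conjunctive queries (CQs) over $\mathcal{ALCHQ}$ [Lut08]. Bednarczyk [Bed21] extended it to UCQs over all locally-forward logics with ExpTime satisfiability, and [BR23] develops this further. We use the following results.

**Fact 1.1.** *Let $\mathcal K$ range over $\mathcal{ALCH}b_{\mathsf{reg}}\mathcal Q$-KBs and $q$ over UCQs.*

- (a) *Satisfiability of $\mathcal K$ and entailment $\mathcal K\models q$ are in ExpTime. Both are ExpTime-hard already for $\mathcal{ALC}$ and CQs* [Bed21, BR23].
- (b) *If $\mathcal K\not\models q$, then some forest model of $\mathcal K$ violates $q$. In particular, satisfiable KBs have forest models* [Ort10; Bed21, Sec. 2].
- (c) *$\mathcal K$ entails $q$ iff it finitely entails $q$* ([BK22], for the larger logic $\mathcal{ZOQ}$).

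Every $\Gamma$-UCQ is equivalent to a UCQ of exponential size. Hence (b) and (c) hold for $\Gamma$-UCQs, and their entailment is in 2ExpTime.

Matching lower bounds are known for particular query languages. The closest work is by Ortiz and Šimkus [OŠ14], who proved 2ExpTime-hardness over $\mathcal{ALC}$ for PEQs and for restricted conjunctive regular path queries. There are related bounds for CQs with transitive closure [GGG+20] and for CQs over trees with a schema [BMS08]. We know of no earlier classification of the languages between UCQs and PEQs. We settle the complexity for every $\Gamma$ (Theorem 2.14).

## 2 Query entailment with disjunctive atoms

We start with the property that separates easy views from hard ones. Tuples $a,b$ of nodes of a tree are *aligned* if $|a_i|=|b_i|$ for all $i$. For aligned $a,b$ and a node $c$, the *graft* $b[a/c]$ is the tuple given by

$$b[a/c]_i=\begin{cases}a_i&\text{if }c\prec a_i\text{ and }c\prec b_i,\\ b_i&\text{otherwise.}\end{cases}$$

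**Definition 2.1 (graftable).** A view $\varphi$ is *graftable* if for every tree $T$ and all $a,b\in\varphi^T$:

- **(G1)** the difference $|a_i|-|b_i|$ does not depend on $i$;
- **(G2)** if $a$ and $b$ are aligned, then $b[a/c]\in\varphi^T$ for every node $c$.

Instances of graftable views are graftable. Any two trees can be placed under a common new root, so (G1) yields integer *offsets* $\ell_1,\dots,\ell_k$ with $|a_i|-|a_j|=\ell_i-\ell_j$ for all answers in all trees. Condition (G2) is a closure property in the spirit of [JCG97]. It also resembles the ancestor-guarded subtree exchange of [MNSB06].

**Example 2.2.** Suppose that (G1) holds and that, in every answer on a tree, the deepest coordinates are siblings or equal and the others are their ancestors. Then $b[a/c]$ is always $a$ or $b$, so the view is graftable. This covers ordinary atoms, the view $r(x,y)\lor s(x,y)$, and

$$\mathsf{sibling}(x,y):=\exists z\,\big(r(z,x)\land r(z,y)\big)\land\big(\mathrm A(x)\lor\mathrm B(y)\big).$$

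The views $r(x,y)\lor r(y,x)$ and $x=y\lor r(x,y)$ violate (G1). The view

$$\mathsf{uncle}(x,y):=\exists z\,\big(r(z,x)\land r^2(z,y)\big)\land\big(\mathrm A(x)\lor\mathrm B(y)\big)$$

satisfies (G1) but not (G2). To see this, give the root the $r$-children $a_1,b_1,c$, give $c$ the $r$-children $a_2,b_2$, and put $\mathrm A=\{a_1\}$ and $\mathrm B=\{b_2\}$. Then $a$ and $b$ are answers, while $b[a/c]=(b_1,a_2)$ is not.

**Fact 2.3.** *A view that is not graftable violates (G1) or (G2) on a tree with at most $3\rho$ nodes. Hence graftability is decidable.*

*Proof.* If (G1) fails, put copies of the two supports under a new root.

If (G2) fails, the graft differs from both $a$ and $b$. So some $a_i$ and $b_i$ are both below $c$, while some coordinate of $a$ or $b$ is not. One of the two supports therefore contains $c$, and $a_i,b_i$ are at distance less than $\rho$ from $c$. Restrict the tree to the two supports and the paths from $c$ to $a_i$ and $b_i$. Then $a$ and $b$ remain answers, and the graft remains a non-answer. ∎

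### 2.1 An informal overview

Lutz's algorithm is efficient because what lies below a node of a forest matters to a CQ only through polynomially many bits. These bits say which subtrees of the maximal fork rewriting can be matched there.

A failed graft means that a choice made below $c$ constrains a choice made elsewhere. In Step I we turn any failure of graftability into a *link*, a gadget that carries one bit from a pair of siblings to a deeper pair. The bit is stored in the match and not in the model, so a query can send many bits through the same gadget. In Step II we chain links so that they connect distant nodes. In Step III we use the chains to compare tape cells of an alternating Turing machine.

For graftable views no fixed fork rewriting is available, because the model determines which variables must descend into the same subtree. In Step IV we show that the variables still split into independent *bundles* at each node. Step V replaces spoilers by locally checkable markings, and Step VI reduces the search for a marking to satisfiability.

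### 2.2 Step I: Links

In Steps I–III, $\varphi$ is a fixed view that is not graftable.

**Definition 2.4.** A *register* is an ordered pair of distinct siblings. A *link* consists of a finite tree $G$, an *entry* register $(w_0,w_1)$, an *exit* register $(u_0,u_1)$, and a connected $\{\varphi\}$-CQ $\theta(y,z)$ containing a concept atom, such that

$$\{(w_0,u_0),(w_1,u_1)\}\subseteq\theta^G\subseteq\{(w_0,u_0),(w_0,u_1),(w_1,u_1)\}.$$

It is *descending* if the parent of the $w_\beta$ is a proper ancestor of the parent of the $u_\beta$.

The *reverse* of a link has entry $(u_1,u_0)$, exit $(w_1,w_0)$, and the free variables of $\theta$ swapped. It is again a link.

**Lemma 2.5.** *There is a descending link.*

*Proof.* Take a finite tree $T$, over the signature of $\varphi$, on which graftability fails. In both cases below, $t$ is a fresh role interpreted as the child relation of the tree $G$ that we build, and all marks are fresh concept names.

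*Case 1: (G1) fails.* We encode a bit as a difference of path lengths, an idea used in [Lut08, ELOŠ09]. There are answers $a^0,a^1$ and positions $i,j$ with $|a^0_j|-|a^0_i|\ne|a^1_j|-|a^1_i|$.

Start with a long path. Give its last node the children $w_0,w_1,c$, and give $c$ the children $u_0,u_1$. Mark the $w_\beta$ with $\mathrm W$ and the $u_\beta$ with $\mathrm U$. Below each of $w_\beta$ and $u_\beta$, attach a copy of $T$ by a path carrying no symbol of $\varphi$. In that copy, mark $a^\beta_i$ with $\mathrm X$ and $a^\beta_j$ with $\mathrm X'$.

Choose the attaching paths so that all four $\mathrm X$-nodes are at the same distance $d$ from their register nodes. The $\mathrm X'$-nodes are then at distance $d_\beta$ from theirs, with $d_0\neq d_1$. Take $h>d_0,d_1$, let the initial path be longer than $h$, and put

$$\mathsf{up}(y,s):=t^d(y,x_i)\land\mathrm X(x_i)\land\varphi(\bar x)\land\mathrm X'(x_j)\land t^h(s,x_j).$$

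A support of $\varphi$ cannot leave a copy of $T$. So for $y\in\{w_\beta,u_\beta\}$, this query holds exactly when $s$ is the ancestor of $y$ at distance $h-d_\beta$. Consequently

$$\theta(y,z):=\mathrm W(y)\land\mathrm U(z)\land\mathsf{up}(y,s)\land\mathsf{up}(z,s')\land t(s,s')$$

has exactly the answers $(w_0,u_0)$ and $(w_1,u_1)$.

*Case 2: (G2) fails*, for $a$, $b$ and $c$. Let $L=\{i: c\prec a_i\text{ and }c\prec b_i\}$, and let $\bar L$ be the set of remaining positions. Form $G$ from two copies of $T$ by identifying their paths from the root to $c$. From now on, read $a$ in the first copy and $b$ in the second. Since $G$ maps homomorphically onto $T$, the mixed tuple $(a_L,b_{\bar L})$ is not in $\varphi^G$. Moreover:

- for $i\in L$, we have $a_i\ne b_i$, and their lowest common ancestor is $c$;
- for $j\in\bar L$, either $a_j=b_j$ or their lowest common ancestor is a proper ancestor of $c$.

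Let $R$ be the set of $g\in\varphi^G$ with $g_m\in\{a_m,b_m\}$ for all $m$. Call $(a',b')\in R^2$ *bad* if $(a'_L,b'_{\bar L})\notin R$. The pair $(a,b)$ is bad. Fix a bad pair $(a',b')$ of least Hamming distance. Its members differ at some $i\in L$ and at some $j\in\bar L$.

We claim that every $g\in R$ with $g_m\in\{a'_m,b'_m\}$ for all $m$ satisfies $g_L=b'_L$ or $g_{\bar L}=a'_{\bar L}$. Suppose that neither holds, and let $g'=(g_L,b'_{\bar L})$. If $g'\notin R$, then $(g,b')$ is bad, and it is closer because $g\ne a'$. If $g'\in R$, then $(a',g')$ is bad, and it is closer because $g'\neq b'$. Both contradict minimality. In particular, for such $g$,

$$g_j=b'_j\quad\text{implies}\quad g_i=b'_i.$$

Let $u_0,u_1$ be the children of $c$ on the paths to $a'_i$ and $b'_i$. Let $w_0,w_1$ be the children of the lowest common ancestor of $a'_j$ and $b'_j$ on the paths to these two nodes. For each $m$, mark $a'_m$ and $b'_m$ with $\mathrm X_m$. We obtain a descending link with

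$$\theta(y,z):=\varphi(\bar x)\land\bigwedge_m\mathrm X_m(x_m)\land t^{|a'_j|-|w_0|}(y,x_j)\land t^{|a'_i|-|u_0|}(z,x_i).\qquad∎$$

### 2.3 Step II: Chaining the links

Fix a descending link. Let $\eta$ be the height of its tree and put $H=\eta+1$.

**Lemma 2.6.** *Given $D\geq1$ in unary, one can compute in polynomial time a $\{\varphi\}$-CQ $\Theta(y,z)$ and a finite labelled graph $C_0$ whose unfolding is a tree $C$ with the following properties. For each $s\ge1$ there are nodes $o^s,p^s$ and registers $e^s,f^s$ in $C$ such that:*

- (a) *$o^{s+1}$ is at distance $H$ below $o^s$, and $p^s$ is at distance $D$ below $o^s$. These two paths share only $o^s$.*
- (b) *$e^s$ is at distance $d$ below $p^s$, and $f^s$ is at distance $d'$ below $p^{s+1}$, where $d,d'\geq 1$ do not depend on $s$.*
- (c) *$\Theta^C$ contains $(e^s_0,f^s_0)$ and $(e^s_1,f^s_1)$, but not $(e^s_1,f^s_0)$.*
- (d) *For $s\ge2$, the nodes of $C_0$ underlying $o^s,p^s,e^s,f^{s-1}$ do not depend on $s$.*

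*Proof.* To *glue* two trees along two nodes, or along two registers, we identify these and then identify their ancestors level by level, for as long as both trees have them. Labels are united. The result is a tree into which both trees embed.

Put $N=D+H+1$. Take copies $(G_l,\theta_l)$, $1\le l\le 2N$, of the link over pairwise disjoint signatures $\Sigma_l$, and reverse the first $N$ of them. Add the copies one at a time, gluing the entry of $G_{l+1}$ to the exit of $G_l$. Call the resulting tree $P$. Let $e$ be the entry of $G_1$, let $f$ be the exit of $G_{2N}$, and let $\Theta$ be the composition of $\theta_1,\dots,\theta_{2N}$. Then $(e_\beta,f_\beta)\in\Theta^P$ for $\beta=0,1$.

The exit of $G_N$ is the highest register, so its depth in $P$ is at most $\eta$. Both $e$ and $f$ are at least $N$ levels deeper. A node on the path to an exit node of $G_l$ is either new when $G_l$ is added or lies on the path to an entry node of $G_l$. By induction, all ancestors of $f$ that are deeper than the exit of $G_N$ were added after $G_N$. The ancestors of $e$ at these depths were already present by then. So the lowest common ancestor $o$ of $e$ and $f$ is no deeper than the exit of $G_N$. Let $p$ be the ancestor of $e$ at distance $D$ below $o$, and let $p'$ be the ancestor of $f$ at distance $D+H$ below $o$.

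Now take copies $P^1,P^2,\dots$ of $P$, all over the same signature, and glue $p^{s+1}$ to $p'^{\,s}$ for each $s$. This is the tree $C$. The copy $P^{s+1}$ lies exactly $H$ levels deeper than $P^s$, and (a) and (b) hold.

For $s\ge2$, the subtree at $o^s$ is assembled from $P^{s-1},P^s,\dots$ in a way that does not depend on $s$. So we obtain $C_0$ by deleting the subtree at $o^3$ and redirecting its incoming edge to $o^2$. This graph has at most $3|P|$ nodes, and (d) holds.

It remains to prove the negative part of (c). Since $H>\eta$, the copies $G_l^1,G_l^2,\dots$ of $G_l$ occupy disjoint ranges of depths. The $\Sigma_l$-reduct of $C$ is therefore their disjoint union, together with unlabelled isolated nodes. As $\theta_l$ is connected and contains a concept atom, each of its matches lies within one copy. Hence $\theta_l$ leads from entry node $1$ of $G^s_l$ only to exit node $1$ of $G_l^s$. By induction on $l$, the query $\Theta$ leads from $e^s_1$ only to $f^s_1$. ∎

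We call the path through $o^1,o^2,\dots$ the *trunk* of $C$, and the path from $o^s$ to $p^s$ its $s$-th *arm*.

### 2.4 Step III: Encoding computations

We follow the scheme of [Lut08], in which the KB generates candidate computations and the query detects copying errors.

**Lemma 2.7.** *If $\varphi$ is not graftable, then $\{\varphi\}$-CQ entailment is 2ExpTime-hard for $\mathcal{ALC}^\cap$-KBs whose ABox is a single concept assertion.*

*Proof.* By [CKS81] and padding, some alternating Turing machine decides a 2ExpTime-complete language within $2^n$ cells on inputs of length $n$, and halts on every branch. Let $\Xi$ be its set of cell contents, where the scanned cell also holds the state. We may assume that every configuration has a $0$-successor and a $1$-successor, and that halting configurations are their own successors. Cell $\alpha$ of the $\gamma$-successor is obtained by applying a function $\delta_\gamma:\Xi^3\to\Xi$ to the cells $\alpha-1,\alpha,\alpha+1$, with addresses modulo $2^n$.

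The machine accepts iff the initial configuration is the root of a tree of non-rejecting configurations in which universal configurations have both successors and all others have at least one.

*The KB.* Apply Lemma 2.6 with $D=n+1$, and add a fresh role $t$ to every edge of $C_0$. For each node $v$ of $C_0$, a concept name says "I am at position $v$". The ABox places one individual at the root position. Elements store data in further concept names. The TBox says the following.

1. An element at position $v$ has the concept names of $v$. For each edge from $v$ to $v'$, it has a successor at position $v'$ via the conjunction of all roles on that edge. The successors demanded below use the same role conjunctions.
2. An element at position $o^s$, called a *configuration*, selects a non-empty set $S\subseteq\{0,1\}$. For each $\beta\in S$ it has a successor on the trunk that stores the *move* $\beta$. The move is handed down to the next configuration. Each configuration hands its own $S$, and the move that led to it, down its arm.
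3. At the $i$-th edge of an arm, $i\le n$, there are two successors, which fix the $i$-th bit of an address in both ways. Earlier bits are handed down. An element reached after $n$ edges, called a *cell*, thus stores an address $\alpha$.
4. A cell selects a *window* $\tau=(\tau_{-1},\tau_0,\tau_1)\in\Xi^3$. The entry $\tau_0$ contains no rejecting state, and if it contains a universal state, then $S=\{0,1\}$. On the first arm, $\tau$ is the window around $\alpha$ in the initial configuration.
5. For each $\gamma\in\{0,1\}$, a cell has a successor at position $p^s$ that is in $\mathrm{Out}$ and stores $(\alpha,\gamma,\delta_\gamma(\tau))$. If $s\ge2$ and the stored move is $\beta$, then for each $\varepsilon\in\{-1,0,1\}$ and each $\xi\ne\tau_\varepsilon$ it also has one that is in $\mathrm{In}$ and stores $(\alpha+\varepsilon,\beta,\xi)$. A triple is stored as a word of $m$ bits, namely its binary code followed by the complement of that code.
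6. If an Out-element at position $p^s$ stores $\lambda_1\dots\lambda_m$, then its descendants at position $e^s_{\lambda_i}$ are in $\mathrm V_i$. If an In-element at position $p^{s+1}$ stores $\mu_1\dots\mu_m$, then its descendants at position $f^s_{\mu_i}$ are in $\mathrm V'_i$.

These conditions involve only existential restrictions, copying bits along $t$, and adding $\pm1$ to an address. They form an $\mathcal{ALC}^\cap$-KB $\mathcal K$ of polynomial size.

*The query.* Using fresh inner variables in each copy of $\Theta$, put

$$\begin{aligned}q:={}&t^D(v,x)\land\mathrm{Out}(x)\land t^{D+H}(v,x')\land\mathrm{In}(x')\\&\land\bigwedge_{i\le m}\Big(t^d(x,y_i)\land\mathrm V_i(y_i)\land\Theta(y_i,z_i)\land\mathrm V'_i(z_i)\land t^{d'}(x',z_i)\Big).\end{aligned}$$

*Standard models.* Start at the root, make the selections in any permitted way, and create exactly the required successors and labels. The successors from items 2, 3 and 5 also serve as witnesses for item 1. We call the resulting tree models of $\mathcal K$ *standard*.

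A standard model is $C$ with some subtrees repeated and with data added. It has a depth-preserving projection to $C$, which is a homomorphism for the signature of $C$. Every model of $\mathcal K$ receives a homomorphism from some standard model, for the signature of $q$: follow the witnesses and copy their selections. So $\mathcal K\not\models q$ iff some standard model violates $q$.

A *clash* consists of an Out-element of a configuration and an In-element of one of its successor configurations that store the same word. We claim that a standard model satisfies $q$ iff it has a clash.

Suppose that $x$ and $x'$ form a clash with word $\lambda$, and that they project to $p^s$ and $p^{s+1}$. By (a), the paths from the root to $x$ and $x'$ together form a copy of the paths to $p^s$ and $p^{s+1}$. By item 1, this copy extends to a homomorphism from $C$. Send $y_i$ and $z_i$ to the images of $e^s_{\lambda_i}$ and $f^s_{\lambda_i}$. By (b), (c) and item 6, this gives a match.

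Conversely, consider a match. Then $x$ projects to some $p^s$, the element $v$ is its configuration, and $x'$ belongs to a successor configuration of $v$. Let $\lambda$ and $\mu$ be the words stored at $x$ and $x'$. The elements $y_i$ and $z_i$ project to $e^s_{\lambda_i}$ and $f^s_{\mu_i}$. The projection preserves $\Theta$, so (c) gives $\lambda_i\le\mu_i$ for all $i$. Both words contain $m/2$ ones, hence $\lambda=\mu$. This proves the claim.

*Correctness.* If the machine accepts, make the selections according to an accepting tree, using the true windows. Out-elements then store true contents of successor configurations and In-elements store false ones. There is no clash.

Conversely, take a standard model without a clash. We show by induction on $s$ that all windows are those of the machine configuration reached by the stored moves. For $s=1$ this is item 4. Suppose that a later cell, with address $\alpha$ and move $\beta$, has $\tau_\varepsilon$ different from the true content $\xi$. It then has an In-element storing $(\alpha+\varepsilon,\beta,\xi)$. By the induction hypothesis, cell $\alpha+\varepsilon$ of the preceding configuration has an Out-element storing the same triple, which is a clash. So all windows are true, and items 2 and 4 yield an accepting tree.

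Thus the machine accepts iff $\mathcal K\not\models q$. Since 2ExpTime is closed under complement, the lemma follows. ∎

### 2.5 Step IV: Bundles

In Steps IV–VI all views in $\Gamma$ are graftable, and we treat ordinary atoms as graftable views too. Fix a connected $\Gamma$-CQ $q$ with $|q|$ atoms and a forest $\mathcal I$. Put $M=\rho|q|$.

A node $c$ is *deep* if $|c|\ge\rho$. For deep $c$, let $T_c$ be the subtree rooted at the ancestor of $c$ of depth $1$. An answer with a coordinate below $c$ has its support in the tree $T_c$, so (G1) and (G2) apply to it. For a tuple $g$, write $\mathrm{in}_c(g)=\{j:c\prec g_j\}$.

Consider an atom $\varphi(v_1,\dots,v_k)$ of $q$, a position $i$ and a height $h\ge1$. A position $j$ is *tied to $i$ at $(c,h)$* if every $g\in\varphi^{T_c}$ with $|g_i|=|c|+h$ satisfies

$$i\in\mathrm{in}_c(g)\iff j\in\mathrm{in}_c(g).$$

An answer that violates this equivalence has $c$ in its support. This has two consequences:

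- **(T1)** Ties at $c$ depend only on the nodes at distance less than $\rho$ from $c$.
- **(T2)** If $h>\rho$, then all positions are tied to $i$.

**Lemma 2.8.** *Let $a,b\in\varphi^{\mathcal I}$, with $a_i$ and $b_i$ at distance $h\geq 1$ below a deep node $c$. Replace in $b$ all coordinates tied to $i$ at $(c,h)$ by those of $a$. The result is an answer.*

*Proof.* We work in $T_c$, where $a$ and $b$ are aligned by (G1). Let $Y=\mathrm{in}_c(b)$. Let $S$ be the set of answers $b'$ that are aligned with $b$ and have $\mathrm{in}_c(b')=Y$. Call $X\subseteq Y$ *exchangeable* if, for all $b',b''\in S$, the tuple that equals $b''$ on $X$ and $b'$ elsewhere is in $S$.

For every answer $g$ aligned with $b$, the set $Y\cap\mathrm{in}_c(g)$ is exchangeable. Indeed, the required tuple is $b'[g'/c]$ with $g'=g[b''/c]$, so (G2) applies twice. In particular, $Y$ is exchangeable.

If $X$ and $X'$ are exchangeable, then so is $X\setminus X'$: first copy $b''$ on $X$, then restore $b'$ on $X'$. Hence the exchangeable sets form a Boolean algebra of subsets of $Y$.

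The positions tied to $i$ form a subset of $Y$ that is a Boolean combination of the sets $Y\cap\mathrm{in}_c(g)$. This subset is therefore exchangeable. It is also contained in $\mathrm{in}_c(a)$, so $b[a/c]\in S$ agrees with $a$ on it. Take $b'=b$ and $b''=b[a/c]$. ∎

A *token* is a pair $(v,h)$, where $v$ is a variable of $q$ and $1\le h\le M$. For deep $c$, join the tokens $(v_i,h)$ and $(v_j,h+\ell_j-\ell_i)$ whenever $\varphi(v_1,\dots,v_k)$ is an atom of $q$ in which $j$ is tied to $i$ at $(c,h)$. The connected components of this graph are the *bundles at $c$*.

A *partial match* is a partial map $\pi$ from variables to elements such that every atom with an argument in $\operatorname{dom}\pi$ has an answer that agrees with $\pi$ wherever $\pi$ is defined. A bundle $\mathcal B$ at $c$ is *live* if a single partial match sends $v$ to distance $h$ below $c$ for all $(v,h)\in\mathcal B$. A token is *live at $c$* if its bundle is. Liveness takes the place of the rolled-up concepts of [Lut08, Bed21].

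We next describe matches that are specified only down to some level.

**Definition 2.9.** Let $n\ge\rho$. An *$n$-sketch* is a partial map $\sigma$ that sends variables to pairs $(c,h)$, where either $h=0$ and $|c|\le n$, or $1\le h\le M$ and $|c|=n$. An element *fits* $(c,h)$ if it is reached from $c$ by $h$ child steps. For every atom with an argument in $\operatorname{dom}\sigma$, we require one of the following.

- *Near:* all heights given to its arguments are at most $\rho$, and some answer fits $\sigma$ on those of its arguments that are in $\operatorname{dom}\sigma$.
- *Far:* all its arguments $v_i$ are sent to pairs $(c,h_i)$ with the same $c$, where $h_i\geq 1$, $h_i-h_j=\ell_i-\ell_j$, and some $h_i$ exceeds $\rho$.

The sketch *uses the token $(v,h)$ at $c$* if $\sigma(v)=(c,h)$ and $h\ge1$.

**Lemma 2.10.** *If a sketch $\sigma$ uses only live tokens, then some partial match with domain $\operatorname{dom}\sigma$ fits $\sigma$.*

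*Proof.* Fix a witness $\pi_{c,\mathcal B}$ for each live bundle $\mathcal B$ at each $c$. If $\sigma(v)=(c,0)$, put $\pi(v)=c$. If $\sigma(v)=(c,h)$ with $h\ge1$, put $\pi(v)=\pi_{c,\mathcal B}(v)$, where $\mathcal B$ is the bundle of $(v,h)$ at $c$. Then $\pi$ fits $\sigma$. We check that it is a partial match.

By (T2), the tokens of a far atom lie in one bundle. So on that atom $\pi$ agrees with a partial match.

For a near atom, start with an answer $b$ that fits $\sigma$. Go through the positions $i$ with $\sigma(v_i)=(c,h)$ and $h\ge1$. Let $\mathcal B$ be the bundle of $(v_i,h)$ at $c$, and let $a$ be an answer for this atom that agrees with $\pi_{c,\mathcal B}$. Update $b$ by Lemma 2.8.

The update overwrites only coordinates below $c$, and keeps them below $c$ at the same depth. So $b$ still fits $\sigma$. If an overwritten position $j$ has $v_j\in\operatorname{dom}\sigma$, then $\sigma(v_j)=(c,h+\ell_j-\ell_i)$, because $b$ fits $\sigma$. The corresponding token is in $\mathcal B$, so position $j$ receives the value $\pi(v_j)$. This applies in particular to $j=i$. Positions of height $0$ were correct from the start. At the end, $b$ is an answer that agrees with $\pi$. ∎

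### 2.6 Step V: Spoiling markings

A *marking* assigns a set of tokens to every deep node. A sketch is *marked* if every token that it uses at a node is marked there. A $(|c|+1)$-sketch *lowers* a bundle $\mathcal B$ at $c$ if its domain consists of the variables of $\mathcal B$ and, for every $(v,h)\in\mathcal B$, it sends $v$ to $(c',h-1)$ for some child $c'$ of $c$.

A marking *spoils* $q$ if the following hold.

- **(S1)** If a marked sketch lowers a bundle at a deep node $c$, then all tokens of that bundle are marked at $c$.
- **(S2)** For no deep $c$ does a marked $|c|$-sketch send all variables of $q$ to pairs $(c,h)$ with $h\ge1$.
- **(S3)** No marked $\rho$-sketch is defined on all variables of $q$.

**Lemma 2.11.** *$\mathcal I\not\models q$ iff some marking of $\mathcal I$ spoils $q$.*

*Proof (⇒).* Mark exactly the live tokens. Lemma 2.10 gives (S1). It also turns any sketch violating (S2) or (S3) into a match of $q$. ∎

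*Proof (⇐).* Let $\pi$ be a match, and take a marking that satisfies (S1). We show that (S2) or (S3) fails.

Call a deep node $c$ *relevant* if all values of $\pi$ below $c$ are within distance $M$ of it. Children of relevant nodes are relevant. We claim that $(v,h)$ is marked at a relevant node $c$ whenever $\pi(v)$ is at distance $h\ge1$ below $c$.

Only finitely many nodes have a value of $\pi$ below them, so we can argue by induction from the deepest such nodes upwards. Let $\mathcal B$ be the bundle of $(v,h)$ at $c$. By the definition of ties, $\pi(u)$ is at distance $h'$ below $c$ for every $(u,h')\in\mathcal B$. Send $u$ to $(c',h'-1)$, where $c'$ is the child of $c$ on the path to $\pi(u)$.

This map is a sketch. If some argument of an atom receives a height above $\rho$, then the atom's whole support lies below one child of $c$. By (T2) all its arguments occur in $\mathcal B$, so the atom is far. Every other atom with an argument in $\mathcal B$ is near, as $\pi$ witnesses. The sketch is marked by the induction hypothesis, and it lowers $\mathcal B$. So (S1) proves the claim.

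Choose a support for each atom under $\pi$. Their union $X$ is connected and has at most $M$ elements.

- If $X$ has an element of depth at most $\rho$, then all nodes of depth $\rho$ are relevant. Cutting $\pi$ at level $\rho$ in the same way gives a marked sketch that violates (S3).
- Otherwise $X$ has a highest element, whose parent $c$ is relevant. Cutting $\pi$ at $c$ gives a marked sketch that violates (S2). ∎

The three conditions are local. Call the part of a marked forest of depth at most $3\rho$ its *crown*. Call the marked subtree at a non-root node, cut off at height $3\rho$, the *patch* of that node.

Condition (S3) depends only on the crown. By (T1) and Definition 2.9, conditions (S1) and (S2) at $c$ depend only on the patch of the ancestor of $c$ at distance $\rho-1$. The deep nodes are exactly the nodes at distance $\rho-1$ below a non-root node. Hence a marking spoils $q$ iff the crown passes one test and every patch passes another.

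Both tests are in coNP, with $q$ and the finite crown or patch as input. Indeed, since $\Gamma$ is fixed, answers, ties and bundles can be computed in polynomial time, and a failure is witnessed by a sketch.

### 2.7 Step VI: The algorithm and the dichotomy

Patches have polynomial size once the branching is polynomial. This follows from a standard pruning argument, which is where we use unary coding.

**Lemma 2.12.** *If an $\mathcal{ALCH}b_{\mathsf{reg}}\mathcal Q$-KB $\mathcal K$ does not entail a $\Gamma$-UCQ, then there is a forest countermodel in which every node has at most $\kappa$ children, for a number $\kappa$ polynomial in $|\mathcal K|$.*

*Proof.* Take a forest countermodel, and read universal restrictions as negated existential ones. At each node $d$ we retain the following children.

- For each number restriction in $\mathcal K$ with number $n$, we retain $n+1$ of the children that it counts, or all of them if there are fewer.
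- For each $\exists R.\mathrm C$ in $\mathcal K$ and each state of a polynomial-size automaton for $R$, we consider a shortest accepting path from $d$ and that state to $\mathrm C$, if there is one. If its first transition moves to a child, we retain that child.

Delete all other children together with their subtrees. By induction on concepts, with an inner induction on the length of a shortest path, the remaining nodes satisfy the same subconcepts of $\mathcal K$ as before. Deleting nodes creates no query match. ∎

**Lemma 2.13.** *If all views in the finite set $\Gamma$ are graftable, then $\Gamma$-UCQ entailment over $\mathcal{ALCH}b_{\mathsf{reg}}\mathcal Q$-KBs is in ExpTime.*

*Proof.* An interpretation violates a $\Gamma$-UCQ iff it violates some connected component of each disjunct. We try all ways of picking these components, and use one marking for each picked component.

We also try all crowns $U$ with branching at most $\kappa$ whose roots are named by the individuals of $\mathcal K$, and keep those that pass the crown tests. As $\rho$ is constant, crowns have polynomial size. So there are exponentially many choices in total.

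By Lemmas 2.11 and 2.12, it remains to decide whether $U$ is the crown of a marked forest model of $\mathcal K$, with branching at most $\kappa$, all of whose patches pass the tests. We express this by a KB $\mathcal K_U$ of polynomial size, which says the following.

1. A fresh role $t$ includes all roles of $\mathcal K$ and of the query. A fresh concept $\mathrm{Real}$ contains the individuals and is closed under $t$-successors. The KB $\mathcal K$ holds, with its concept inclusions restricted to $\mathrm{Real}$.
2. The nodes of $U$ are distinct individuals. They have exactly the concept names, marks and mutual role edges given in $U$, and $t$ leads from parents to children. A concept name distinguishes the roots of $U$ from its other nodes. Nodes of depth less than $3\rho$ have no further $t$-successors.
3. Every real non-root element has an index in $\{1,\dots,\kappa\}$. Its $t$-successors are non-roots, and there is at most one of each index. It stores a binary description of its patch. This description is checked bit by bit against its own labels, the presence of each successor, the roles leading to it, and that successor's description.
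4. Every stored patch passes the tests. For this, take a polynomial-size circuit that recognises certificates of failure. Using another fresh role, attach a binary tree of non-real elements whose leaves enumerate all candidate certificates, as in [Lad77]. The patch description is handed down to the leaves. Each leaf evaluates the circuit, and the circuit must reject.

A marked forest of the required kind expands to a model of $\mathcal K_U$.

Conversely, if $\mathcal K_U$ is satisfiable, then it has a forest model by Fact 1.1(b). The part reachable from the individuals along $t$ is a model of $\mathcal K$, and it is a marked forest with crown $U$. By induction on height, the stored descriptions are its true patches. All of them pass the tests by item 4.

We have thus reduced entailment to exponentially many satisfiability checks of polynomial size, and Fact 1.1(a) applies. ∎

Combining Facts 1.1 and 2.3 with Lemmas 2.7 and 2.13 gives the main result.

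**Theorem 2.14.** *Let $\Gamma$ be a finite set of views, that is, of finite unions of connected CQs. Let $\mathcal{ALC}^\cap\subseteq\mathcal L\subseteq\mathcal{ALCH}b_{\mathsf{reg}}\mathcal Q$, with numbers in unary. Then finite and unrestricted entailment of $\Gamma$-CQs and of $\Gamma$-UCQs over $\mathcal L$-KBs are*

- *ExpTime-complete if every view in $\Gamma$ is graftable, and*
- *2ExpTime-complete otherwise.*

*Given $\Gamma$, one can decide which case holds.*

Since ExpTime ≠ 2ExpTime, the boundary is unconditional. For these logics, the ExpTime bound of [Bed21] survives the addition of any finitely many graftable views, and any other single view makes querying as hard as for all PEQs. In particular, $\mathsf{sibling}$ is easy while $\mathsf{uncle}$ is hard, although the two disjuncts of $\mathsf{uncle}$ differ in only one concept atom.

Steps I–III use only that supports are finite and connected, that the signature is finite, and that answers are preserved by homomorphisms. They therefore apply to infinite disjunctions as well, which classifies path atoms.

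**Corollary 2.15.** *Let $\mathcal L$ be as in Theorem 2.14, and let $\Lambda$ be a regular language over role names, without inverses or tests. Consider CQs that may also use instances of the path atom $\Lambda(x,y)$. Their unrestricted entailment over $\mathcal L$-KBs is ExpTime-complete if all words in $\Lambda$ have the same length, and 2ExpTime-complete otherwise.*

*Proof.* In the first case $\Lambda$ is finite, and its view is graftable by Example 2.2. In the second case (G1) fails, so Lemma 2.7 applies. Entailment of conjunctive regular path queries over these logics is in 2ExpTime [CEO14]. ∎

Finally, the theorem of [Bed21] covers all locally-forward logics, whereas Lemma 2.13 also relies on small branching. Some such restriction is needed, unless ExpTime = NExpTime.

**Proposition 2.16.** *There is a locally-forward extension of $\mathcal{ALC}^\cap$ with satisfiability in ExpTime for which $\{\mathsf{sibling}\}$-UCQ entailment is coNExpTime-hard.*

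*Proof.* Add axioms $\mathrm A\sqsubseteq\mathsf{All}(r;\mathrm B_1,\dots,\mathrm B_n)$, which abbreviate the $2^n$ inclusions $\mathrm A\sqsubseteq\exists r.(\pm\mathrm B_1\sqcap\dots\sqcap\pm\mathrm B_n)$. Every KB is equivalent to an $\mathcal{ALC}^\cap$-KB, so the logic is locally-forward. Type elimination still runs in exponential time, because a new axiom gives each type exponentially many demands but adds only the names $\mathrm A,\mathrm B_i$ to the closure.

We reduce from the NExpTime-complete problem of tiling the $2^n\times2^n$ torus with a given initial segment [BGG97]. One individual has an $r$-successor for every address. Each successor selects a tile, respecting the initial segment. It stores its own address and those of its right and upper neighbours, together with their bitwise complements.

Equality of an address stored at $x$ with one stored at a sibling $y$ is a conjunction of instances of $\mathsf{sibling}$, two for each bit. For each direction and each incompatible pair of tiles, take a disjunct saying that two neighbouring addresses carry these tiles. A tiling gives a countermodel. Conversely, a countermodel gives a tiling by choosing one successor for each address. ∎

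We have not classified disjunctions with disconnected disjuncts, and we have not treated numbers in binary. Our lower bound uses role conjunctions to superimpose links, so we make no claim about the boundary for plain $\mathcal{ALC}$.
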